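# Approximate $k$-MSTs and $k$-Steiner Trees via Walks and Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak, Roughgarden, and Williamson [6] derive Garg's 5-approximation for the $k$-MST problem, and its extension to the $k$-Steiner tree problem, from linear programming duality and a theorem of Goemans and Williamson. We give a short, self-contained proof of the stronger guarantee of 4 for both problems, rooted or unrooted, in undirected graphs with non-negative edge costs. The proof compares the trees we construct with a walk through the optimal tree. An induction that removes one vertex at a time then takes the place of the primal-dual method, and a loop with a fixed step takes the place of the high-precision search for a Lagrangean multiplier.

## 1 Introduction

An instance of the rooted $k$-MST problem consists of an undirected graph $G=(V,E)$ on $n$ vertices, edge costs $c_e\ge 0$, a root $r$, and an integer $k$. We seek a cheapest tree that contains $r$ and has at least $k$ vertices. In the $k$-Steiner tree problem, only vertices from a given set of terminals count toward $k$. The unrooted versions are handled by running the rooted algorithm from every vertex. We write $OPT$ for the optimal cost, and call a polynomial-time algorithm an $\alpha$-approximation if it always returns a feasible tree of cost at most $\alpha\cdot OPT$.

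Both problems are NP-hard [8, 15]. Ravi et al. [15] approximated the $k$-MST within $O(\sqrt k)$, and Blum, Ravi, and Vempala [3] reached a constant factor. Garg [9] obtained factors of 5 and 3, Arora and Karakostas [2] obtained $2+\epsilon$, and Garg [10] later obtained 2. Breen et al. [4] give a cleaner account of the last result. A recent preprint of Gholami et al. [11] gives 1.94281.

All of these constant-factor algorithms use the growth and pruning procedure of Goemans and Williamson [12], and the factors of 2 and below also need an analysis of how that procedure breaks ties. The simplest argument we know in this line of work is that of Chudak, Roughgarden, and Williamson [6], who explain the factor of 5 through the Lagrangean method of Jain and Vazirani [14]. They take the analysis of Goemans and Williamson as given, locate a multiplier to high precision, and average two solutions of a dual linear program.

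Our aim is to prove their result with less machinery. We obtain a factor of 4, and quote nothing beyond shortest paths and Euler tours. The proof starts from a familiar fact: if the optimal tree reaches distance $D$ from the root, then a walk from the root can cover it at cost at most $2\,OPT-D$. Using this walk as the benchmark helps in two ways. First, a vertex can be removed from a walk by shortcutting, so the prize-collecting subproblem yields to a short induction, with no linear program, dual growth, or pruning. Second, the saving of $D$ pays both for the final edge to the root and for a coarse choice of multiplier. It is enough to try $4k^2$ equally spaced values, whatever the costs may be.

Several ingredients come from earlier work. Chaudhuri et al. [5] showed by the primal-dual method that a prize-collecting tree can compete with the best path. The closest precedent for our induction is the algorithm of Dezfuli, Friggstad, Post, and Swamy [7], which proves a more general statement for directed graphs. It subtracts from costs and prizes, bypasses vertices with no prize, and contracts zero-cost cycles. We borrow the first two operations. By subtracting the same amount everywhere we keep the graph undirected, and then moving a prize across one edge does the work of finding and contracting cycles. Gutner [13] gave an earlier elementary treatment of prize-collecting Steiner trees. Guessing $D$ and combining two trees are Garg's ideas [9], which we use as in [6]. A number of prize-collecting calls independent of the costs was previously achieved for the minimum latency problem by Archer, Levin, and Williamson [1].

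Section 2 treats the prize-collecting problem, and Section 3 derives the 4-approximation for the $k$-MST problem. Section 4 covers the $k$-Steiner tree problem and a faster implementation. Section 5 contains closing remarks.

## 2 Trees and Walks with Prizes

Consider a complete graph on a vertex set $V$ with root $r$, edge costs $c_e\ge0$, and vertex prizes $\pi_v\ge0$. The triangle inequality is not assumed in this section. From now on every *tree* contains $r$ and every *walk* starts at $r$; either may consist of $r$ alone. A walk may repeat vertices and edges, and may end anywhere.

For a tree or walk $H$, let $c(H)$ be the cost of its edges, counted with multiplicity, and let $|H|$ be its number of distinct vertices. Its *net cost* is

$$\operatorname{net}(H)=c(H)-\sum_{v\in H}\pi_v ,$$

where each prize is counted once. The following statement is known [5, 7]; we prove it from scratch.

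**Theorem 2.1** With $O(|V|^3)$ arithmetic operations, one can find a tree $T$ such that $\operatorname{net}(T)\le\operatorname{net}(W)$ for every walk $W$.

*Proof.* We use induction on $|V|$, the case $V=\{r\}$ being trivial. Call a change to the instance *safe* if every old walk can be turned into a new walk, and every new tree into an old tree, without increasing net cost. After a safe change, a tree satisfying the theorem for the new instance gives one for the old instance. It therefore suffices to remove one vertex by safe changes, which we do in three steps.

*Subtract.* Let $\epsilon$ be the minimum of all edge costs and all prizes of non-root vertices, and subtract $\epsilon$ from each of these numbers. A tree has exactly as many edges as non-root vertices, so its net cost is unchanged. A walk takes at least as many steps as it has distinct non-root vertices, so its net cost does not increase. The change is safe.

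*Shift.* If some $v\ne r$ now has $\pi_v=0$, skip this step. Otherwise some edge $uv$ has cost zero, and we name its ends so that $v\neq r$. Add $\pi_v$ to $\pi_u$, and set $\pi_v=0$. A walk or tree that contains just one of $u,v$ can be extended to the other for free, which does not increase its net cost. One that contains both or neither has the same net cost before and after the shift. The change is safe.

*Bypass.* We now have a vertex $v\ne r$ with $\pi_v=0$. Delete it, and give each remaining edge $xy$ the cost $\min\{c_{xy},\,c_{xv}+c_{vy}\}$. In an old walk, replace each passage $x,v,y$ by $x,y$ (or by $x$, if $x=y$), and drop $v$ if the walk ends there. In a new tree, replace each edge $xy$ whose cost was lowered by $xv$ and $vy$, and take a spanning tree of the resulting connected graph. Neither operation raises the cost or loses any prize, so this change is safe as well.

Making the three changes and converting a tree back take $O(|V|^2)$ operations, and there are $|V|-1$ rounds. ■

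The procedure only adds, subtracts, and compares, and it never increases an edge cost or the total prize. On rational inputs, all numbers therefore have polynomial length.

## 3 The 4-approximation algorithm

We may suppose that $G$ is connected and that $2\le k\le n$. Replace $G$ by the complete graph whose costs are shortest-path distances, so that the triangle inequality holds. Nothing is lost, since a tree in the new graph expands to a tree of $G$ that contains all of its vertices and costs no more.

Fix a set $U\subseteq V$ with $r\in U$ and $|U|\ge k$, and work in the complete graph on $U$. We will choose $U$ at the end. Let $D$ be the largest distance from $r$ to a vertex of $U$, and let $P$ be the least cost of a walk in $U$ with at least $k$ distinct vertices. The algorithm does not need to know $P$. Our goal is a tree with at least $k$ vertices and cost at most $2(P+D)$. If $D=0$ the star at $r$ will do, so assume $D>0$.

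Let $T_0$ be the tree consisting of $r$ alone. For $\lambda>0$, let $T_\lambda$ be the tree given by Theorem 2.1 when every vertex of $U$ has prize $\lambda$. Comparison with the walk that defines $P$ gives

$$c(T_\lambda)\le P+\lambda\,(|T_\lambda|-k), \tag{1}$$

and this holds trivially for $\lambda=0$.

Set $\delta=D/(2k)$. The algorithm tries $\lambda=\delta,2\delta,3\delta,\dots$ and stops as soon as $|T_\lambda|\ge k$. By (1), this condition holds whenever $\lambda>P$, since costs are non-negative. Making $k-1$ round trips from $r$ shows that $P<2kD=4k^2\delta$, so at most $4k^2$ values are tried.

Let $F_1=T_{\lambda-\delta}$ and $F_2=T_\lambda$ be the last two trees, and write

$$|F_1|=k-a,\qquad |F_2|=k+b,\qquad\text{where } 1\le a<k \text{ and } b\ge0 .$$

**Lemma 3.1**

$$\frac{b}{a+b}\,c(F_1)+\frac{a}{a+b}\,c(F_2)\le P+\frac D2 .$$

*Proof.* By (1), $c(F_1)\le P-\lambda a+\delta a$ and $c(F_2)\le P+\lambda b$. The terms in $\lambda$ cancel in the weighted average, and $\delta a\le D/2$. ■

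We finish with Garg's choice between the larger tree and an extension of the smaller one.

**Lemma 3.2** In polynomial time one can find a tree in $U$ with at least $k$ vertices and cost at most $2(P+D)$.

*Proof.* If $a\ge b$, return $F_2$. Its coefficient in Lemma 3.1 is at least $\frac12$, so $c(F_2)\le 2P+D$.

Suppose that $a<b$. The tree $F_2$ has $m\ge a+b$ vertices outside $F_1$. Double its edges and shortcut an Euler tour to get a cycle on these $m$ vertices, of cost at most $2c(F_2)$. There are $m$ paths formed by $a$ consecutive vertices of the cycle, and each edge of the cycle lies in $a-1$ of them. The cheapest such path thus costs at most $\frac{2a}{a+b}c(F_2)$. Add it to $F_1$, together with an edge from one of its ends to $r$. The result is a tree with exactly $k$ vertices. Since $\frac{2b}{a+b}>1$, Lemma 3.1 bounds its cost by

$$c(F_1)+\frac{2a}{a+b}\,c(F_2)+D\;\le\;2\left(P+\frac D2\right)+D\;=\;2(P+D). \qquad ■$$

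It remains to choose $U$. For each vertex $w$, let $U_w$ be the set of vertices no farther from $r$ than $w$ is. The algorithm applies Lemma 3.2 to every $U_w$ with at least $k$ vertices, and returns the cheapest tree found.

**Theorem 3.3** This algorithm is a 4-approximation for the rooted $k$-MST problem in undirected graphs with non-negative edge costs.

*Proof.* Let $T^*$ be an optimal tree, and let $w$ be a vertex of $T^*$ farthest from $r$. Take $U=U_w$. Then $T^*$ lies in $U$, and the path from $r$ to $w$ in $T^*$ costs at least $D$. Double every edge of $T^*$ that is not on this path. The resulting multigraph has an Euler trail from $r$ to $w$, which visits at least $k$ vertices and costs at most $2\,OPT-D$. Hence $P+D\le2\,OPT$, and Lemma 3.2 gives a tree of cost at most $4\,OPT$. ■

## 4 Extensions

For the $k$-Steiner tree problem with terminal set $R$, only the choice of $U$ changes. We may assume $r\in R$, since otherwise adding $r$ to $R$ and increasing $k$ by one preserves the feasible trees. As before, we use shortest-path distances in $G$ and assume $2\le k\le|R|$. For each terminal $w$ with $|U_w\cap R|\ge k$, apply Lemma 3.2 to $U_w\cap R$, and return the cheapest tree found.

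**Theorem 4.1** This algorithm is a 4-approximation for the rooted $k$-Steiner tree problem in undirected graphs with non-negative edge costs.

*Proof.* Every tree found contains at least $k$ terminals. Let $w$ be a terminal of an optimal tree $T^*$ that is farthest from $r$, and take $U=U_w\cap R$. The Euler trail constructed in the proof of Theorem 3.3 again costs at most $2\,OPT-D$. Shortcut it to the terminals of $T^*$, all of which lie in $U$. This shows $P+D\le 2\,OPT$, and Lemma 3.2 completes the proof. ■

Trying every root gives the same factor for the unrooted versions of both problems.

The loop of Section 3 can also be shortened. The analysis needs only an integer $i$ with $|T_{(i-1)\delta}|<k\le|T_{i\delta}|$. We can find one by bisecting $\{0,\dots,4k^2\}$, keeping a tree with fewer than $k$ vertices at the left end and a tree with at least $k$ at the right end. This does not require $|T_\lambda|$ to be monotone. Each set $U$ then needs $O(\log k)$ applications of Theorem 2.1, so both rooted algorithms can be run in $O(n^4\log k)$ arithmetic operations, independently of the size of the costs.

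## 5 Conclusion

We have obtained a factor of 4 for the $k$-MST and $k$-Steiner tree problems from one induction and Garg's way of combining two trees. This implies the factor of 5 in [6]. It also implies the factor of $4+\epsilon$ outlined there, without the enumeration of $n^{O(1/\epsilon)}$ guesses. Unlike the argument of [6], ours compares directly with an optimal solution and constructs no dual solution.

The factor of 4 comes from two doublings, one that turns the optimal tree into a walk and one in Lemma 3.2. Garg's 2-approximation [10] avoids the second by following the primal-dual algorithm through its ties at a critical multiplier. It would be interesting to know whether vertex elimination gives a comparably short proof of that result.
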